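\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newcommand{\sets}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{\textbf{Optimal Classification Trees:\\ The Price of Max-Flow Strength}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max-flow formulation for learning a classification tree of depth $d$ from $I$ datapoints routes each datapoint through its own copy of the tree, and so has order $2^dI$ constraints. We ask whether this product is unavoidable. For validity it is not: with $F$ binary features, there is a formulation of size nearly linear in $(2^d+I)F$. For strength it essentially is. We show that the smallest formulation at least as strong as the max-flow formulation has worst-case size $2^dI^{1-(1+o(1))/\log_2F}$, provided that $F\le I$ exceeds every power of $\log I$ and $d\ge 2\log_FI+2$. The lower bound allows arbitrary auxiliary variables, and it holds even if only the path cuts of the Benders' method must be implied. Big-$M$ constants do not remove the product: on almost every dataset, weakening the min-cut inequalities by a factor $M$ saves at most a factor $O(M^4I^{7/\log_2F})$.
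\end{abstract}

\section{Introduction}

\subsection{Motivation \& Related Work}

A mixed-integer programming (MIP) model of a classification tree must connect two kinds of decisions: the tests and labels placed at the nodes, and the outcome for each datapoint. There are order $2^d$ nodes and $I$ datapoints. The standard models make the connection pair by pair, and the resulting $2^dI$ variables make their linear programming (LP) relaxations expensive for deep trees or large datasets.

\paragraph{MIP Formulations.}
\citet{BD17} use one assignment variable for each datapoint and leaf. \citet{VZ19} aggregate constraints by means of big-$M$ constants, which weakens the relaxation. \citet{AGV20,AGV21} go in the other direction. In their formulation, a datapoint counts as correctly classified to the extent that it can send flow from the root to a node predicting its class. They show that this strengthens the earlier relaxations. They also project out the flows by Benders' decomposition, and show that the cuts they generate, one for each datapoint and path, are facet-defining. Further flow- and cut-based models are given by \citet{AVH22}. A different family of models has a variable for each sequence of tests. \citet{TF26} obtain an integral LP in this way, at the cost of order $(2F)^d$ variables for $F$ features.

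\paragraph{Lower Bounds on Formulation Size.}
\citet{Y91} related the size of LP formulations to nonnegative matrix factorizations, and \citet{BFPS15} extended this to relaxations lying between two given polyhedra. The method yields exponential bounds for hard problems, see \citet{FMPTW15} and \citet{KMR17}. Showing that a \emph{polynomial-size} multicommodity flow formulation cannot be shrunk has been more difficult. For spanning trees, whose flow formulation has cubic size, superquadratic lower bounds were obtained only recently, by \citet{PP26}.

\paragraph{Discussion \& Motivation.}
\citet{AGV20} motivate their work by the tension between small formulations and strong ones, but they do not prove that this tension is real. Their own separation routine gives reason to doubt it. That routine visits only $O(d)$ nodes per datapoint, and at an integer solution almost all of the flow variables are zero. One might therefore hope to let datapoints share routing variables without losing any cut. This leads to our question:
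\begin{quote}
\emph{How small can a formulation be if it is at least as strong as the max-flow formulation?}
\end{quote}
Counting dimensions gives only the additive bound $\Omega(2^dF+I)$, and we know of no better bound in the literature. Lower bounds for the convex hull of all trees would not answer the question, because the formulations at issue may be far from integral.

\subsection{Proposed Approach \& Contributions}

Logarithms are to base $2$, and we write $\eta:=\log I/\log F$, so that $I=F^\eta$. Our contributions are:
\begin{enumerate}[label=\emph{(\alph*)}]\setlength\itemsep{0em}
\item We give a valid formulation, with the same integer variables, of size $(2^d+I)F$ up to logarithmic factors (Proposition~\ref{prop:small}).
\item We give a formulation that is at least as strong as the max-flow formulation and smaller by a factor of about $2^\eta$ (Proposition~\ref{prop:hybrid}).
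\item We prove that this saving is the best possible, even if only the Benders' path cuts must be implied (Theorem~\ref{thm:main}). In particular, if $I$ is polynomial in $F$, then the max-flow formulation has optimal size for its strength, up to a constant factor.
\item We prove a product lower bound for almost every dataset that survives large big-$M$ constants in the min-cut inequalities (Theorem~\ref{thm:robust} and Corollary~\ref{cor:random}). Together with \emph{(a)}, it gives a nearly quadratic gap between valid formulations and strong ones.
\end{enumerate}
Both lower bounds multiply two different estimates. A rank argument accounts for the nodes of the tree, and a rectangle argument accounts for the datapoints.

We present the formulations in \S\ref{sec:form}, the matching lower bound in \S\ref{sec:lower}, and the bound for big-$M$ formulations in \S\ref{sec:bigM}. The appendices contain a probabilistic construction and an extension to balanced trees.

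\section{Decision Tree Formulations}\label{sec:form}

\subsection{Problem Formulation}

We use the model of \citet{AGV20}. The dataset is $\{x^i,y^i\}_{i\in\sets I}$, with $x^i\in\{0,1\}^{\sets F}$ and $y^i\in\sets K=\{1,\dots,K\}$, where $I=|\sets I|$, $F=|\sets F|$ and $K\ge2$. The complete binary tree of depth $d$ has internal nodes $\sets N$, leaves $\sets L$ and root $1$. Node $n$ has parent $a(n)$ and children $\ell(n)$, $r(n)$. A source $s=a(1)$ is joined to the root, and every node is joined to a sink $t$.

Let $\Delta$ be the set of $(b,w)\ge0$ with
\[
\sum_{f\in\sets F}b_{nf}+\sum_{k\in\sets K}w_{nk}=1\quad\forall n\in\sets N,\qquad \sum_{k\in\sets K}w_{nk}=1\quad\forall n\in\sets L .
\]
A \emph{tree} is an integer point of $\Delta$. Node $n$ branches on $f$ if $b_{nf}=1$, and predicts class $k$ if $w_{nk}=1$. For datapoint $i$, the arcs have capacities
\[
c^i_{s,1}=1,\qquad c^i_{n,\ell(n)}=\sum_{f:x^i_f=0}b_{nf},\qquad c^i_{n,r(n)}=\sum_{f:x^i_f=1}b_{nf},\qquad c^i_{n,t}=w_{ny^i}.
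\]
Let $\phi^i(b,w)$ be the value of a maximum $s$--$t$ flow. At a tree, it is $1$ if $i$ is correctly classified and $0$ otherwise. The set to be modeled is
\[
\sets H:=\{(b,w,g):\ (b,w)\text{ is a tree and }0\le g^i\le\phi^i(b,w)\ \ \forall i\in\sets I\}.
\]

Call a set $\sets S$ of nodes \emph{rooted} if it contains the root and the parent of each of its other nodes. Each rooted set defines an $s$--$t$ cut, and hence a valid inequality
\begin{equation}\label{eq:cut}
g^i\ \le\ \capa^i_{\sets S}(b,w):=\sum_{n\in\sets S}w_{ny^i}+\sum_{n\notin\sets S:\,a(n)\in\sets S}c^i_{a(n),n}.
\end{equation}
If $\sets S$ is a path, we call \eqref{eq:cut} a \emph{path cut}. The separation procedure of \citet[Algorithm~1]{AGV20} returns only path cuts.

A \emph{relaxation} is a polyhedron in $(b,w,g)$ and any auxiliary variables, whose projection on $(b,w,g)$ contains $\sets H$ and lies in $\Delta\times[0,1]^{\sets I}$. It may depend on the data in any way. Its \emph{size} is its number of inequalities; equations are free. A relaxation is
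\begin{itemize}\setlength\itemsep{0em}
\item a \emph{formulation} if all its points with integer $(b,w)$ project into $\sets H$;
\item \emph{path-strong} if it implies all path cuts;
\item \emph{flow-strong} if it implies $g^i\le\phi^i(b,w)$ for all $i$, or equivalently all cuts \eqref{eq:cut}.
\end{itemize}
Each property implies the preceding one. The max-flow formulation is flow-strong and has size $O(2^d(I+F+K))$. A relaxation is flow-strong exactly when its projection lies in that of the max-flow formulation.

\subsection{A Formulation of Additive Size}

We first show that validity does not force the product $2^dI$. The proof combines two classical devices: answering many memory reads at once by sorting \citep{NS81}, and simulating a circuit by linear constraints \citep{V82}.

\begin{proposition}\label{prop:small}
Every dataset has a formulation of size
\[
O\big((2^d+I)(F+K)\log^4(2^d+I+F+K)\big).
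\]
\end{proposition}

\begin{proof}
We build a Boolean circuit that receives a tree $(b,w)$ and outputs $\phi^i(b,w)$ for all $i$. Put $P=2^{d+1}+I$ and $W=\log(P+F+K)$. The circuit first encodes the feature or class chosen at each node as a word of $\lceil\log(F+K)\rceil$ bits, using $O(P(F+K)W)$ gates. Each datapoint holds the number of its current node, initially the root. The next two steps are repeated $d+1$ times.

\emph{Reading.} Form one record per node, containing its number and word. Form one record per datapoint, containing its current node and its index. Sort the records by node number, breaking ties in favor of node records. A left-to-right scan copies each word to the datapoint records that follow it, and a second sort returns these records to their original order. With the sorting network of \citet{B68}, this takes $O(PW^3)$ gates.

\emph{Moving.} If the word read by $i$ names a feature $f$, then $i$ moves to the child determined by $x^i_f$. Otherwise it stays. Since $x^i$ is a constant of the circuit, this takes $O(F+K+d)$ gates per datapoint.

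The last word read by $i$ is its predicted class, which the circuit compares with $y^i$. As $d+1\le W$, the number of gates is within the stated bound.

Use only AND and NOT gates, and give each gate a continuous variable. Model $v=u\wedge u'$ by $\max\{0,u+u'-1\}\le v\le\min\{u,u'\}$, and $v=\neg u$ by $v=1-u$. Require $(b,w)\in\Delta$, and bound $g^i$ between $0$ and the $i$th output. If $(b,w)$ is integer, these constraints force every gate to its Boolean value.
\end{proof}

\subsection{A Smaller Flow-Strong Formulation}

Near the leaves there are fewer sequences of tests than datapoints, so it is cheaper to index variables by the former. We use the standard LP of the dynamic program \citep[see][]{MRC90,TF26} on the last $h$ levels, and flows above them.

Fix $0\le h\le d$, and let $\sets U$ be the set of the $2^{d-h}$ nodes at depth $d-h$. If $n$ lies $j\ge0$ levels below $u\in\sets U$, a \emph{state} under $u$ is a pair $(n,\sigma)$ with $\sigma\in\sets F^j$. Datapoint $i$ \emph{follows} $(n,\sigma)$ if testing the features of $\sigma$ in order takes it from $u$ to $n$. For each state, introduce variables $\hat w_{n\sigma k}\ge0$ and, if $n\in\sets N$, variables $\hat b_{n\sigma f}\ge0$. Write $\hat m_{n\sigma}:=\sum_f\hat b_{n\sigma f}+\sum_k\hat w_{n\sigma k}$. Introduce flows $0\le z^i_e\le c^i_e$ on $(s,1)$ and on the arcs $e$ leaving nodes of depth less than $d-h$. The remaining constraints are $(b,w)\in\Delta$, $g^i=z^i_{s,1}$, and
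\begin{subequations}\label{eq:hybrid}
\begin{align}
&\hat m_{u\emptyset}=1,\qquad \hat m_{\ell(n),\sigma f}=\hat m_{r(n),\sigma f}=\hat b_{n\sigma f},\label{eq:h1}\\
&\textstyle\sum_\sigma\hat b_{n\sigma f}\le b_{nf},\qquad \sum_\sigma\hat w_{n\sigma k}\le w_{nk},\label{eq:h2}\\
&z^i_{a(n),n}=z^i_{n,\ell(n)}+z^i_{n,r(n)}+z^i_{n,t}\qquad\text{for $n$ of depth less than $d-h$},\label{eq:h3}\\
&z^i_{a(u),u}\le\textstyle\sum\big\{\hat w_{n\sigma y^i}:\ (n,\sigma)\text{ is under $u$ and followed by }i\big\},\label{eq:h4}
\end{align}
\end{subequations}
for all $u\in\sets U$ and all other indices for which the variables exist.

\begin{proposition}\label{prop:hybrid}
System \eqref{eq:hybrid} is a flow-strong formulation of size
\[
O\big(2^{d-h}(I+K(2F)^h)+2^d(F+K)\big).
\]
\end{proposition}

\begin{proof}
The size follows because there are $(2F)^j$ states $j$ levels below each $u$.

Let $(b,w,g)\in\sets H$. If the nodes from $u$ to $a(n)$ branch on the features listed in $\sigma$, set $\hat b_{n\sigma f}=b_{nf}$ and $\hat w_{n\sigma k}=w_{nk}$. Otherwise set these variables to zero. Then \eqref{eq:h1} and \eqref{eq:h2} hold, and the right side of \eqref{eq:h4} indicates whether the subtree at $u$ classifies $i$ correctly. Sending $g^i$ units along the path of $i$ satisfies the other constraints. So the system is a relaxation.

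Now take any feasible point and fix $i$. Define, from the leaves upward,
\[
V_{n\sigma}:=\hat w_{n\sigma y^i}+\sum_{f:x^i_f=0}V_{\ell(n),\sigma f}+\sum_{f:x^i_f=1}V_{r(n),\sigma f},
\]
omitting the sums at leaves. Then $V_{u\emptyset}$ is the right side of \eqref{eq:h4}, and induction with \eqref{eq:h1} gives $V_{n\sigma}\le\hat m_{n\sigma}$. In the subtree at $u$, put flow $\sum_\sigma V_{n\sigma}$ on the arc entering $n$ and $\sum_\sigma\hat w_{n\sigma y^i}$ on $(n,t)$, summing over the states followed by $i$. The recursion gives flow conservation. The flow on $(n,\ell(n))$ is at most $\sum_\sigma\sum_{f:x^i_f=0}\hat b_{n\sigma f}\le c^i_{n,\ell(n)}$ by \eqref{eq:h2}, and the arcs $(n,r(n))$ and $(n,t)$ are treated in the same way. By \eqref{eq:h4}, we can scale this flow down to value $z^i_{a(u),u}$. Doing so for every $u$ extends $z^i$ to an $s$--$t$ flow of value $g^i$.
\end{proof}

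\section{The Minimum Size of a Strong Formulation}\label{sec:lower}

For the right choice of $h$, system \eqref{eq:hybrid} is essentially as small as possible.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for $K=2$, all sufficiently large $I$, all $F$ with $\log^{10}I\le F\le I$, and all $d\ge2\eta+2$.
\begin{enumerate}[label=\emph{(\roman*)}]\setlength\itemsep{0em}
\item Every dataset has a flow-strong formulation of size at most $C\,I\,2^{\,d-\eta(1-1/\log F)}$.
\item For some dataset, every path-strong relaxation has size at least $c\,I\,2^{\,d-\eta(1+10\log\log I/\log F)}$.
\end{enumerate}
\end{theorem}

Since $2^\eta=I^{1/\log F}$, both bounds have order $2^dI^{1-(1+o(1))/\log F}$ when $\log F/\log\log I\to\infty$. If $\log^2F\ge\log I\log\log I$, they match up to a constant factor, and the worst-case size is $\Theta(2^{d-\eta}I)$ for both notions of strength. If $F\ge I^\varepsilon$ for a fixed $\varepsilon>0$, it is $\Theta(2^dI)$.

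We need two lemmas. The first is the easy direction of the factorization theorem of \citet{Y91}.

\begin{lemma}\label{lem:fact}
Let a relaxation have size $R$. Let $(A_x)_{x\in X}$ be affine functions of $(b,w,g)$ that are nonnegative on it, and let $(H_y)_{y\in Y}$ be points of $\sets H$. Then there are $\alpha_p,\beta_p\ge0$ with $A_x(H_y)=\sum_{p=0}^R\alpha_p(x)\beta_p(y)$ for all $x,y$.
\end{lemma}

\begin{proof}
By Farkas' lemma, $A_x$ agrees on the relaxation with a nonnegative combination of the constant $1$ and the slacks of the $R$ inequalities. Evaluate this identity at a lifting of $H_y$.
\end{proof}

The second lemma provides the data. Under the hypotheses of Theorem~\ref{thm:main}, put
\begin{equation}\label{eq:hq}
h:=\left\lceil\frac{\log I}{\log(F/\log^5I)}\right\rceil,\qquad q:=\left\lfloor\frac{F-2}{h}\right\rfloor .
\end{equation}
Since $1/(1-x)\le1+2x$ for $0\le x\le1/2$, we have
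\begin{equation}\label{eq:hbound}
h\ \le\ \eta\Big(1+\frac{10\log\log I}{\log F}\Big)+1\ \le\ 2\eta+1 .
\end{equation}
Take disjoint groups $\sets F_1,\dots,\sets F_h$ of $q$ features each, and let $\sets B=\sets F_1\times\dots\times\sets F_h$. For $B=(f_1,\dots,f_h)\in\sets B$, let $\nu(i,B):=\sum_jx^i_{f_j}$. Call a rectangle $\sets J\times\sets C\subseteq\sets I\times\sets B$ \emph{clean} if it contains no pair with $\nu=1$. This is the unique disjointness pattern used by \citet{FMPTW15}. We need a version with a covering bound that is linear in the number of rows.

\begin{lemma}\label{lem:data}
The values $x^i_f$, for $f\in\sets F_1\cup\dots\cup\sets F_h$, can be chosen so that at least $Iq^h/3$ pairs $(i,B)$ have $\nu=0$, and every clean rectangle contains at most $16q^h$ of them.
\end{lemma}

Lemma~\ref{lem:data} is proved in Appendix~\ref{app:data}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
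For (i), apply Proposition~\ref{prop:hybrid} with $h=\lfloor\log I/\log(2F)\rfloor$. Then $(2F)^h\le I$ and $2^hF\le I$, so the size is $O(2^{d-h}I)$. Moreover, $h\ge\eta(1-1/\log F)-1$.

For (ii), take $h$ from \eqref{eq:hq} and the data from Lemma~\ref{lem:data}. Add a feature $f_L$ that is always $0$ and a feature $f_R$ that is always $1$, set any remaining features arbitrarily, and give every datapoint class $1$. Let $\sets U$ be the set of nodes at depth $d-h$. By \eqref{eq:hbound}, $m:=|\sets U|=2^{d-h}\ge2$.

\emph{Trees.} For $u\in\sets U$ and $B=(f_1,\dots,f_h)\in\sets B$, define a tree as follows. The proper ancestors of $u$ branch on $f_L$ or $f_R$ so as to send all datapoints to $u$. The $h$ internal nodes on the leftmost path from $u$ branch on $f_1,\dots,f_h$, and their right children predict class $1$. All other nodes predict class $2$. Datapoint $i$ is correctly classified if and only if $\nu(i,B)\ge1$. Setting $g^i=\ind{\nu(i,B)\ge1}$ gives a point $H_{u,B}\in\sets H$.

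\emph{Cuts.} For $v\in\sets U$, let $\sets S_v$ be the path from the root to the leftmost leaf below $v$. We evaluate $\capa^i_{\sets S_v}$ at $H_{u,B}$. No node of $\sets S_v$ predicts class $1$, so the sink arcs contribute nothing. If $v=u$, the right arcs of the nodes testing $f_1,\dots,f_h$ contribute $\nu(i,B)$, and no other arc contributes. If $v\ne u$, the only contribution is the unit arc on which the path to $u$ leaves $\sets S_v$. So the slack of the path cut $(i,\sets S_v)$ at $H_{u,B}$ is
\begin{equation}\label{eq:slack}
A(i,v;u,B)=\begin{cases}\max\{\nu(i,B)-1,\,0\}&\text{if }v=u,\\ \ind{\nu(i,B)=0}&\text{if }v\ne u.\end{cases}
\end{equation}
For fixed $(i,B)$, regard \eqref{eq:slack} as an $m\times m$ block indexed by $(v,u)$. If $\nu(i,B)=1$, the block is zero. If $\nu(i,B)=0$, it has zeros on the diagonal and ones elsewhere, so it has rank $m$.

\emph{Counting.} Given a path-strong relaxation of size $R$, Lemma~\ref{lem:fact} yields
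\[
A(i,v;u,B)=\sum_{p=0}^R\alpha_p(i,v)\beta_p(u,B).
\]
Let $\sets J_p=\{i:\alpha_p(i,\cdot)\ne0\}$ and $\sets C_p=\{B:\beta_p(\cdot,B)\ne0\}$. Term $p$ contributes a nonzero matrix to block $(i,B)$ exactly when $(i,B)\in\sets J_p\times\sets C_p$, and this matrix is nonnegative and of rank one. Nonnegativity shows that each rectangle $\sets J_p\times\sets C_p$ is clean. Subadditivity of rank shows that each pair with $\nu=0$ lies in at least $m$ of these rectangles. By Lemma~\ref{lem:data},
\[
(R+1)\cdot16q^h\ \ge\ m\cdot Iq^h/3,\qquad\text{that is,}\qquad R+1\ \ge\ 2^{d-h}I/48 .
\]
The claim follows from \eqref{eq:hbound}.
\end{proof}

The use of a single class is only a convenience. The argument remains valid after adding any other datapoints, with any labels, since it never uses their cuts. Note also that \eqref{eq:slack} involves only $2^{d-h}I$ path cuts. On this dataset, no use of auxiliary variables represents these cuts with asymptotically fewer inequalities than listing them.

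\section{Formulations with Big-$M$ Constraints}\label{sec:bigM}

The proof of Theorem~\ref{thm:main} depends on exact zeros in \eqref{eq:slack}. It says nothing about a relaxation that only implies the weakened cuts
\begin{equation}\label{eq:bigM}
g^i\le M\capa^i_{\sets S}(b,w)\qquad\text{for all $i\in\sets I$ and all rooted }\sets S,
\end{equation}
where $M\ge1$. Aggregating constraints is a common way to shrink a model, and it typically introduces factors of this kind. Since $g^i\le1$, inequalities \eqref{eq:bigM} imply
\begin{equation}\label{eq:additive}
g^i\le\capa^i_{\sets S}(b,w)+1-\delta\qquad\text{for all $i\in\sets I$ and all rooted }\sets S,
\end{equation}
with $\delta=1/M$. For small $\delta$, this is a very weak requirement. We show that it already forces a product, under a condition on the data that is easy to check. Define the correlation of two datapoints as
\[
\rho_{ij}:=\frac1F\sum_{f\in\sets F}(-1)^{x^i_f+x^j_f}.
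\]

\begin{theorem}\label{thm:robust}
Let $\sets J$ be a set of $J$ datapoints of the same class, and let $f_L,f_R$ be features with $x^i_{f_L}=0$ and $x^i_{f_R}=1$ for all $i\in\sets J$. Let $h$ be an integer with $2\le h\le d$ and $|\rho_{ij}|^h\le1/J$ for all distinct $i,j\in\sets J$. If a relaxation of size $R$ implies \eqref{eq:additive} for some $\delta\in(0,1]$, then
\[
R+1\ \ge\ \Big(\frac{\delta}{6h}\Big)^4\,2^{d-2h}J .
\]
\end{theorem}

We will split each term of a factorization into a bounded part and a part of small support. This is in the spirit of the distinction between large and small rectangles in \citet{KMR17}. The next lemma controls the bounded part. Expectations and $L^2$ norms refer to uniform distributions.

\begin{lemma}\label{lem:trunc}
Let $\Pi$ be a function on a finite set $X\times Y$ such that $|\E[\Pi(x,y)\alpha(x)\beta(y)]|\le\kappa\|\alpha\|_2\|\beta\|_2$ for all $\alpha,\beta$. Then, for all $\alpha,\beta\ge0$ and $T\ge0$,
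\[
\big|\E[\Pi\cdot\min\{\alpha\beta,T\}]\big|\le\kappa\sqrt{T\,\E[\alpha\beta]} .
\]
\end{lemma}

\begin{proof}
We have $\min\{\alpha\beta,T\}=\int_0^\infty\ind{\alpha>\theta}\cdot\beta\,\ind{\theta\beta<T}\,d\theta$. Apply the hypothesis for each $\theta$, and then the Cauchy--Schwarz inequality in $\theta$. The left side is at most
\[
\kappa\Big(\int_0^\infty\Pr[\alpha>\theta]\,d\theta\Big)^{1/2}\Big(\int_0^\infty\E\big[\beta^2\ind{\theta\beta<T}\big]\,d\theta\Big)^{1/2}=\kappa\sqrt{\E\alpha}\,\sqrt{T\,\E\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Assume that the common class is $1$, and put $\tau:=\delta^2J/(72h^2)$. If $\tau<1$, the claimed bound is below $2^d$. It then follows from Lemma~\ref{lem:fact}: the functions $w_{n1}$, $n\in\sets L$, evaluated at trees in which exactly one leaf predicts class $1$, give an identity matrix of order $2^d$. So assume $\tau\ge1$. Let $\sets U$ be the set of nodes at depth $d-h$, and let $m=2^{d-h}$.

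\emph{Step 1: trees and cuts.} For $B=(f_1,\dots,f_h)\in\sets F^h$, write $x^i_B=(x^i_{f_1},\dots,x^i_{f_h})$. Call a binary vector even or odd according to its number of ones, and identify the paths from a node of $\sets U$ to the leaves with $\{0,1\}^h$, where $1$ stands for a right turn.

For $u\in\sets U$ and $B\in\sets F^h$, define a tree as follows. The proper ancestors of $u$ branch on $f_L$ or $f_R$ so as to send $\sets J$ to $u$. Every node $j-1$ levels below $u$ branches on $f_j$, for $j=1,\dots,h$. The leaves below $u$ that end odd paths predict class $1$. All other nodes predict class $2$. A datapoint $i\in\sets J$ is correctly classified if and only if $x^i_B$ is odd. Let $H_{u,B}\in\sets H$ consist of this tree and $g^i=\phi^i(b,w)$ for all $i$.

Let $\pi=(\pi_v)_{v\in\sets U}$ be a family of even vectors in $\{0,1\}^h$. Let $\sets S_\pi$ consist of all nodes of depth at most $d-h$ and, for each $v$, the path $\pi_v$ from $v$. At $H_{u,B}$, no node of $\sets S_\pi$ predicts class $1$, and no node in the subtree of any $v\ne u$ branches. The $j$th node of the path $\pi_u$ has a unit arc leaving $\sets S_\pi$ exactly when $x^i_B$ and $\pi_u$ differ in coordinate $j$. Hence, for $i\in\sets J$, the slack of \eqref{eq:additive} is
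\begin{equation}\label{eq:slack2}
A(i,\pi;u,B)=\dist(\pi_u,x^i_B)+1-\delta-\ind{x^i_B\text{ odd}}\ \in\ [0,h+1],
\end{equation}
where $\dist$ is the Hamming distance. By Lemma~\ref{lem:fact}, $A=\sum_{p=0}^R\alpha_p(i,\pi)\beta_p(u,B)$.

Draw $i\in\sets J$, $B\in\sets F^h$, $u\in\sets U$ and the even vectors $\pi_v$ independently and uniformly. Since $h\ge2$, each coordinate of $\pi_u$ is unbiased, so
\begin{equation}\label{eq:mean}
\E_{\pi,u}A=h/2+1-\delta-\ind{x^i_B\text{ odd}} .
\end{equation}

\emph{Step 2: splitting the terms.} Put $\Phi_p(i,B):=\E_\pi[\alpha_p(i,\pi)]\,\E_u[\beta_p(u,B)]$ and $\mu_p:=\E\Phi_p$. By \eqref{eq:mean}, $\sum_p\mu_p\le h$. Call $p$ \emph{active} at $(i,B)$ if $\Phi_p(i,B)>\tau\mu_p$, and let $\gamma(i,B)$ count the active terms. Markov's inequality gives
\begin{equation}\label{eq:active}
\E\gamma\le(R+1)/\tau .
\end{equation}
Define
\[
A':=\sum_{p\text{ active}}\Big(1-\frac{\tau\mu_p}{\Phi_p(i,B)}\Big)\alpha_p(i,\pi)\beta_p(u,B),\qquad
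D(i,B):=\sum_{p=0}^R\min\{\Phi_p(i,B),\tau\mu_p\}.
\]
Then $0\le A'\le A$ and $D=\E_{\pi,u}A-\E_{\pi,u}A'$.

\emph{Step 3: $D$ is nearly uncorrelated with parity.} Let $\Pi(i,B)$ be $1$ if $x^i_B$ is even and $-1$ otherwise. Then $\E_B[\Pi(i,B)\Pi(j,B)]=\rho_{ij}^h$. This Gram matrix has absolute row sums at most $2$, so its eigenvalues are at most $2$. As in Lindsey's lemma, the Cauchy--Schwarz inequality now gives, for all $\alpha$ and $\beta$,
\[
|\E[\Pi\alpha\beta]|^2\ \le\ \|\beta\|_2^2\cdot\frac1{J^2}\sum_{i,j\in\sets J}\alpha(i)\alpha(j)\rho_{ij}^h\ \le\ \frac2J\,\|\alpha\|_2^2\|\beta\|_2^2 .
\]
So Lemma~\ref{lem:trunc} applies with $\kappa=\sqrt{2/J}$, and $\kappa\sqrt\tau=\delta/(6h)$. It yields $|\E[\Pi D]|\le\kappa\sqrt\tau\sum_p\mu_p\le\delta/6$. Also, $|\E\Pi|\le\kappa\le\delta/(6h)$ because $\tau\ge1$. Therefore
\begin{equation}\label{eq:upper}
\E\Big[\Pi\cdot\Big(D-\frac{h-\delta}2\Big)\Big]\le\frac\delta6+\frac\delta{12}=\frac\delta4 .
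\end{equation}

\emph{Step 4: $D$ detects parity unless many terms are active.} Fix $(i,B)$. If $x^i_B$ is odd, then $D\le h/2-\delta$ by \eqref{eq:mean}.

Suppose that $x^i_B$ is even, and set $\xi_u:=1-2^{h-1}\ind{\pi_u=x^i_B}$ for $u\in\sets U$. These random variables are independent, with mean $0$ and variance at most $2^{h-1}$. Whenever $\pi_u=x^i_B$, we have $A'\le A=1-\delta$. Hence
\[
\E_{\pi,u}A'=\E_{\pi,u}[(1-\xi_u)A']+\E_{\pi,u}[\xi_uA']\ \le\ 1-\delta+\frac1m\,\E_\pi\big\langle\xi,\,A'(i,\pi;\cdot,B)\big\rangle,
\]
where the inner product is the standard one on $\mathbb R^{\sets U}$. For every $\pi$, the vector $A'(i,\pi;\cdot,B)$ has Euclidean length at most $(h+1)\sqrt m$. It lies in the span of the vectors $\beta_p(\cdot,B)$ with $p$ active. This subspace has dimension at most $\gamma$ and does not depend on $\pi$, so the projection of $\xi$ on it has expected squared length at most $2^{h-1}\gamma$. It follows that
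\[
\E_{\pi,u}A'\le1-\delta+\epsilon,\qquad\text{where }\epsilon(i,B):=(h+1)\sqrt{2^{h-1}\gamma(i,B)/m}.
\]
By \eqref{eq:mean}, $D\ge h/2-\epsilon$.

In both cases, $\Pi\cdot(D-(h-\delta)/2)\ge\delta/2-\epsilon$. Comparing with \eqref{eq:upper}, and using Jensen's inequality and \eqref{eq:active}, we obtain
\[
\frac\delta4\ \le\ \E\epsilon\ \le\ (h+1)\sqrt{\frac{R+1}{\tau\,2^{d-2h+1}}} .
\]
Substituting the value of $\tau$ and using $h+1\le3h/2$ gives the theorem.
\end{proof}

\begin{corollary}\label{cor:random}
Let $K=2$, $\log^{10}I\le F\le I$ and $d\ge3\eta+1$. For a fraction $1-o(1)$ of all binary $I\times F$ feature matrices, as $I\to\infty$, the following holds for all labels and all $M\ge1$. Every relaxation that implies \eqref{eq:bigM} has size $\Omega(M^{-4}\,2^{d-7\eta}I)$.
\end{corollary}

\begin{proof}
Draw the matrix uniformly and fix two features $f_L,f_R$. By Hoeffding's inequality, each pair $i\ne j$ has $|\rho_{ij}|>F^{-1/3}$ with probability at most $2\exp(-F^{1/3}/2)=o(I^{-2})$. So with probability $1-o(1)$, no such pair exists and at least $I/5$ datapoints have $x^i_{f_L}=0$ and $x^i_{f_R}=1$. For any labels, at least $I/10$ of these share a class. Apply Theorem~\ref{thm:robust} with $\delta=1/M$ and $h=\lceil3\eta\rceil$, noting that $F^{-h/3}\le1/I$ and $4^hh^4=O(2^{7\eta})$.
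\end{proof}

\begin{example}
Let $I=2^d$, $F=d^{10}$ and $K=2$. Proposition~\ref{prop:small} gives a formulation of size $I(\log I)^{O(1)}$, while the max-flow formulation has size $\Theta(I^2)$. On almost every dataset, any relaxation that implies the min-cut inequalities up to a factor $M=I^{o(1)}$ has size $I^{2-o(1)}$.
\end{example}

\paragraph{Scope.} Our results count inequalities, not nonzero coefficients or solution times, and we have not optimized the constants or the threshold $\log^{10}I$. Strength means containment of polyhedra, that is, a bound at least as good for every linear objective in $(b,w,g)$. Matching the max-flow bound for one fixed objective is a weaker requirement, to which our lower bounds do not apply. Finally, Theorem~\ref{thm:robust} uses cuts that are not paths. We do not know whether the path cuts alone, weakened by a constant $M>1$, force a product.

\appendix

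\section{Proof of Lemma~\ref{lem:data}}\label{app:data}

We draw the data at random, establish two properties that hold with high probability, and use them to count the pairs in a clean rectangle.

Put $\Lambda=\log I$ and $L=\lceil30h\ln I\rceil$. For large $I$, \eqref{eq:hbound} gives
\[
h\le\Lambda,\qquad L\le22\Lambda^2,\qquad q\ge\frac F{2h}\ge\frac{\Lambda^9}2,\qquad (q+1)^h\le F^{2\eta+1}\le I^3 .
\]
Moreover, $q/(hL)\ge F/(44\Lambda^4)\ge F/\Lambda^5$. By the definition of $h$, this implies
\begin{equation}\label{eq:room}
I\,(hL)^h\le q^h .
\end{equation}

Let the $x^i_f$ be independent Bernoulli variables with mean $\theta=1/(h+1)$. Since $h\theta=1-\theta$, a sum of $h$ such variables takes the values $0$ and $1$ with the same probability $P=(1-\theta)^h\in(1/e,1/2]$. For $1\le j\le h$, a sum of $j$ of them equals $1$ with probability $j\theta(1-\theta)^{j-1}\ge\theta/e\ge1/(6h)$. A \emph{petal} is a nonempty subset of $\sets F_1\cup\dots\cup\sets F_h$ with at most one feature in each group. With probability $1-o(1)$, both of the following hold.
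\begin{enumerate}[label=(\Alph*)]\setlength\itemsep{0em}
\item For all $i\ne j$ and uniform $B\in\sets B$, the law of $(x^i_f,x^j_f)_{f\in B}$ is within total variation distance $1/L$ of the law of $2h$ independent Bernoulli variables with mean $\theta$.
\item For any $L$ datapoints and any $L$ pairwise disjoint petals, one of the datapoints has exactly one $1$ in one of the petals.
\end{enumerate}

For (A), fix $i\ne j$, a group, and one of the four possible values of $(x^i_f,x^j_f)$. By Hoeffding's inequality, the frequency of this value in the group differs from its expectation by more than $1/(2hL)$ with probability at most $2\exp(-q/(2h^2L^2))=\exp(-\Omega(\Lambda^3))$. There are at most $4hI^2$ such events. If none occurs, each of the $h$ independent coordinates of $B$ contributes at most $1/(hL)$ to the total variation distance.

For (B), a fixed choice of datapoints and petals involves $L^2$ independent sums. So (B) fails with probability at most $I^L\cdot I^{3L}\cdot\exp(-L^2/(6h))\le I^{-L}$.

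Fix data satisfying (A) and (B). By (A), every $i$ has $\Pr_B[\nu(i,B)=0]\ge P-1/L\ge1/3$. This is the first claim of the lemma.

Now let $\sets J\times\sets C$ be a nonempty clean rectangle. For $B\in\sets C$, let $Z(B)$ be the number of $i\in\sets J$ with $\nu(i,B)=0$. We bound $\sum_{B\in\sets C}Z(B)$ in two parts.

\paragraph{Columns with $Z(B)<L$.} Choose $k=\min\{|\sets J|,L\}$ datapoints from $\sets J$. For uniform $B\in\sets B$, let $U_i=\ind{\nu(i,B)=1}$, and let $Y$ be the sum of $U_i$ over the chosen datapoints. For $i\ne j$, the product $(U_i-P)(U_j-P)$ takes values in an interval of length at most $1$, and it has mean zero under the independent law in (A). So its actual mean is at most $1/L$, and
\[
\E(Y-kP)^2\le k+k^2/L\le2k .
\]
Since the rectangle is clean, $Y=0$ on $\sets C$. Hence $|\sets C|/q^h\le2k/(kP)^2\le15/k$. Each column in this part has $Z(B)\le k$, so these columns contribute at most $15q^h$.

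\paragraph{Columns with $Z(B)\ge L$.} Regard each column as a set of $h$ features. The sunflower lemma of \citet{ER60} states that any family of more than $h!(L-1)^h$ sets of size $h$ contains $L$ distinct sets whose pairwise intersections all equal one set $B_0$.

Suppose that this part has more than $(hL)^h$ columns, and take such a sunflower $B_1,\dots,B_L$ among them. The sets $B_l\setminus B_0$ are pairwise disjoint petals. Choose $L$ datapoints $i\in\sets J$ with $\nu(i,B_1)=0$. Each of them vanishes on $B_0$, so its number of ones in $B_l\setminus B_0$ is $\nu(i,B_l)$. This number is never $1$, because the rectangle is clean. That contradicts (B). So this part has at most $(hL)^h$ columns, and by \eqref{eq:room} they contribute at most $q^h$.

The two parts together contribute at most $16q^h$. \qed

\section{Balanced Trees}

The main formulation of \citet{AGV21} requires every internal node to branch. This amounts to adding the equations $w_{nk}=0$, $n\in\sets N$, to $\Delta$. Propositions~\ref{prop:small} and~\ref{prop:hybrid} are unaffected. The lower bound of Theorem~\ref{thm:main} also carries over for flow-strong relaxations.

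\begin{proposition}
Assume the hypotheses of Theorem~\ref{thm:main} and $d\ge2\eta+3$. For balanced trees on the dataset of Theorem~\ref{thm:main}(ii), every flow-strong relaxation has size at least $2^{d-h}I/96-1$, with $h$ as in \eqref{eq:hq}.
\end{proposition}

\begin{proof}
Let $\sets U$ now be the set of nodes at depth $d-h-1$, so that $m=2^{d-h-1}\ge2$. For $u\in\sets U$ and $B\in\sets B$, define a balanced tree as follows. The proper ancestors of $u$ send all datapoints to $u$. The nodes of $\sets U\setminus\{u\}$ branch on $f_R$. The internal nodes on the leftmost path from $\ell(u)$ branch on $f_1,\dots,f_h$. All other internal nodes, including $u$, branch on $f_L$. The leaves below $\ell(u)$, except the leftmost one, predict class $1$, and all other leaves predict class $2$. Again, $i$ is correctly classified if and only if $\nu(i,B)\ge1$.

For $v\in\sets U$, let $\sets S_v$ consist of all nodes of depth at most $d-h-1$, the whole subtree at $r(v')$ for every $v'\in\sets U$, and the leftmost path from $v$. No leaf of $\sets S_v$ predicts class $1$. The other arcs leaving $\sets S_v$ are of two kinds. The arcs $(v',\ell(v'))$ with $v'\ne v$ have total capacity $\ind{v\ne u}$. The right arcs along the leftmost path from $\ell(v)$ have total capacity $\nu(i,B)\,\ind{v=u}$. So the slacks are again given by \eqref{eq:slack}, and the counting step in the proof of Theorem~\ref{thm:main} gives $R+1\ge mI/48$.
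\end{proof}

\end{document}
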